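\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\Flat}{Flat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[A Short Proof of Identifiability Under a Modified Coalescent]
{A Short Proof of Species Tree Identifiability Under a Modified Coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Long and Kubatko showed that the unrooted species tree remains generically identifiable under the multispecies coalescent when the molecular clock is dropped and population sizes vary. For DNA models, the flattening along a valid quartet split has rank at most $10$, and the other two flattenings generically have rank $16$. We give a short, self-contained proof in which only the overall mutation rate is varied. For small rates, an invalid flattening reduces to $2\times2$ blocks that are visibly nonsingular. The proof needs no gene tree densities, no analyticity of the full parameterization and no computer calculation. It applies to any number of states and also yields their theorem on invariant sites and gamma distributed rates.
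\end{abstract}

\maketitle

\section{Introduction}

A species tree records how a group of species descended from a common ancestor, and a central task of phylogenetics is to recover it from aligned DNA sequences. Because of incomplete lineage sorting, different sites of an alignment may have evolved on different gene trees. The multispecies coalescent treats the gene tree of a site as random, so the distribution of site patterns is an average over gene trees. Consistent inference requires that this average determine the species tree.

In \cite{CK15}, Chifman and Kubatko showed that, generically, the unrooted topology can be read from the ranks of certain flattening matrices. This is the basis of the method SVDQuartets \cite{CK14}. In \cite{LK}, Long and Kubatko extended the result to species trees that are not equidistant and whose branches have different population sizes. For the $4$-state general time-reversible (GTR) model and its usual submodels, they proved that the flattening along a valid split has rank at most $10$, that the flattening along an invalid split generically has rank $16$, and hence that the unrooted species tree is generically identifiable \cite[Theorems 3.4 and 3.5, Corollary 3.6]{LK}.

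The difficult statement is the one about rank $16$. Its proof in \cite{LK} verifies the rank by computer at chosen parameter values and extends the conclusion by analyticity. The analytic step requires diagonalizing the GTR rate matrix with the cubic formula as its parameters vary, integrating over coalescent histories, and dealing with the points where the resulting formulas break down. In \cite{ALR23}, Allman, Long and Rhodes showed that explicit calculation can be avoided by letting the population size tend to zero, but their rank theorem \cite[Theorem 3.4]{ALR23} takes an analytic parameterization as a hypothesis. In \cite[Theorem 12]{ALR19}, extending \cite{DNR}, the same authors identified the tree from log-det distances. That result needs no genericity, but it does not give the ranks on which SVDQuartets relies.

In this paper, we prove the theorem of Long and Kubatko, including the ranks, by fixing the distribution of gene trees and multiplying the rate matrix by a scalar $\mu$. Analyticity in $\mu$ is immediate, since the site pattern probabilities are averages of uniformly bounded holomorphic functions. As $\mu\to0$, only single substitutions matter, and an invalid flattening reduces to copies of
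\[
\begin{pmatrix} L&L'\\ L'&L\end{pmatrix},
\]
where $L$ and $L'$ are the expected gene tree edge lengths supporting the valid split and one of the invalid splits. It remains to check that $L>L'$, which involves only two lineages at a time. The argument works directly on $n$-leaf trees, treats all the substitution models together, and is unchanged when rates vary across sites.

Two of the ingredients are known, and we include their short proofs. The bound for valid splits is the symmetry argument of \cite{CK15}, as adapted in \cite{LK}. The inequality $L>L'$ is the reason that parsimony is consistent for four taxa under the infinite sites model \cite{MH,MGS}. We derive it from expected pairwise coalescence times, in the spirit of \cite{LYPE,DNR} and of the interpretation of the $F_4$ statistic in \cite{Peter}. Small mutation rates have also been used under the coalescent to study concatenation \cite{RS}. Our contribution is the observation that $L>L'$ already forces an invalid flattening to have full rank for all but isolated mutation rates.

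In Section \ref{sec:model}, we describe the multispecies coalescent and its modifications. In Section \ref{sec:ident}, we prove the rank theorems and deduce identifiability. In Section \ref{sec:concl}, we discuss the consequences for reconstruction.

\section{The Multispecies Coalescent}
\label{sec:model}

\subsection{Gene Trees and Site Patterns}

Let $S$ be a rooted binary species tree with $n\ge4$ leaves. Each branch $e$ has a length $\tau_e>0$, in generations, and an effective population size $N_e>0$. There is one further branch, of infinite length, above the root. One lineage starts at each leaf and moves toward the root, and each pair of lineages in a branch $e$ merges at rate $1/(2N_e)$. The result is a random gene tree $G$, with edge lengths in generations.

Write $D_S$ and $D_G$ for path lengths in the two trees. For an internal vertex $v$ of $S$, let $T_v$ be the time that two lineages starting at $v$ take to merge. Its mean is finite, because the waiting time above the root is exponential. If $w$ is the most recent common ancestor in $S$ of distinct leaves $x$ and $y$, then
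\begin{equation}
\label{eq:pair}
D_G(x,y)\ \text{ has the distribution of }\ D_S(x,y)+2T_w .
\end{equation}

A site has $\kappa\ge2$ possible states. The GTR model is given by a positive probability row vector $\pi$ and a rate matrix $Q$ with zero row sums and
\[
Q_{ij}=r_{ij}\pi_j,\qquad r_{ij}=r_{ji}>0\qquad(i\ne j).
\]
The state at the root of $G$ has distribution $\pi$, and an edge of length $t$ has transition matrix $e^{Qt}$. Since $\pi_iQ_{ij}=\pi_jQ_{ji}$, the process may equally well be started from any other point of $G$. The models JC69, K2P, K3P, F81, HKY85 and TN93 arise for $\kappa=4$ by setting some of the $r_{ij}$ equal and, in the first three, taking $\pi$ uniform. We call any model defined by such restrictions, for any $\kappa$, a \emph{standard model}. This includes GTR itself. In a standard model, $r=(r_{ij})$ ranges over an open cone in a linear space.

Let $X_x$ be the state at leaf $x$. The \emph{site pattern distribution} $P$ is the joint distribution of the $X_x$, averaged over $G$. It is a Borel function of the parameters, since $G$ can be built measurably from $\tau$, $N$ and finitely many independent unit exponential variables.

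\subsection{The Modified Models}

The classical multispecies coalescent requires that $S$ be equidistant and that all the $N_e$ be equal. In the terminology of \cite{LK}, the \emph{clockless coalescent} drops the first requirement, the \emph{$p$-coalescent} drops the second, and the \emph{clockless $p$-coalescent} drops both. Our arguments hold for every fixed choice of $\tau$ and $N$, so they cover all four models at once.

\section{Identifiability of the Modified Coalescent}
\label{sec:ident}

Fix one of these coalescent models and a standard substitution model. A statement holds for \emph{generic} parameters if it fails only on a set of Lebesgue measure zero in the parameter space. The unrooted species tree is \emph{generically identifiable} if, for every $S$, generic parameters give a distribution that does not arise from any parameters on a tree with a different unrooted topology.

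For distinct leaves $a,b,c,d$, the \emph{flattening} $\Flat_{ab|cd}(P)$ is the $\kappa^2\times\kappa^2$ matrix with entry
\[
\Pr(X_a=i,\ X_b=j,\ X_c=k,\ X_d=l)
\]
in row $(i,j)$ and column $(k,l)$. Its rank depends only on the split $ab|cd$ and not on the order in which the split is written. The split is \emph{valid} if it is the unrooted topology that $S$ induces on these four leaves, and \emph{invalid} otherwise.

\subsection{Analyticity in the mutation rate}

Let $P_\mu$ be the site pattern distribution obtained by replacing $Q$ with $\mu Q$, where $\mu>0$. The distribution of $G$ does not depend on $\mu$.

\begin{prop}
\label{prop:analytic}
For any distribution of $n$-leaf gene trees with nonnegative edge lengths, $P_\mu$ extends to a holomorphic function of $\mu$ on the half-plane $\operatorname{Re}\mu>0$.
\end{prop}

\begin{proof}
The matrix $Q$ is self-adjoint for the inner product weighted by $\pi$, and $e^{Qt}$ is stochastic for $t\ge0$. Hence $Q=U\diag(-\lambda_1,\dots,-\lambda_\kappa)U^{-1}$ with all $\lambda_s\ge0$. The entries of
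\[
e^{\mu Qt}=U\diag(e^{-\mu\lambda_1t},\dots,e^{-\mu\lambda_\kappa t})\,U^{-1}
\]
are therefore holomorphic in $\mu$ and uniformly bounded for $t\ge0$ and $\operatorname{Re}\mu>0$. Given $G$, the probability of a site pattern is a polynomial in such entries, with one polynomial for each of the finitely many topologies. It is thus holomorphic and bounded independently of $G$ and $\mu$. Its expectation is continuous by bounded convergence, and holomorphic by the theorems of Fubini and Morera.
\end{proof}

\subsection{Identifiability from the ranks of flattenings}

We begin with the valid split.

\begin{thm}
\label{thm:valid}
If $ab|cd$ is a valid split for $S$, then for all parameters
\[
\rank\Flat_{ab|cd}(P)\le\binom{\kappa+1}{2}.
\]
In particular, the rank is at most $10$ when $\kappa=4$.
\end{thm}

\begin{proof}
One of the two pairs, say $\{c,d\}$, has a most recent common ancestor $v$ in $S$ that is ancestral to neither of the other two leaves. The lineages of $c$ and $d$ reach $v$ without merging with each other or with those of $a$ and $b$. Let $Y_c$ and $Y_d$ be their states at $v$, and let $R$ be the flattening of the distribution of $(X_a,X_b,Y_c,Y_d)$. The transition matrices $M_c=e^{QD_S(v,c)}$ and $M_d=e^{QD_S(v,d)}$ do not depend on $G$, so the Markov property gives
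\begin{equation}
\label{eq:factor}
\Flat_{ab|cd}(P)=R\,(M_c\otimes M_d).
\end{equation}
From $v$ upward, the coalescent treats the two lineages alike. Hence columns $(k,l)$ and $(l,k)$ of $R$ are equal, and $R$ has at most $\binom{\kappa+1}{2}$ distinct columns.
\end{proof}

For a tree with edge lengths, let $\ell_{ab|cd}$ be the total length of the edges that separate $\{a,b\}$ from $\{c,d\}$, which is zero if there are none. Counting the contribution of each edge shows that the path lengths $D$ satisfy
\begin{equation}
\label{eq:four}
D(a,d)+D(b,c)-D(a,b)-D(c,d)=2(\ell_{ab|cd}-\ell_{ad|bc}).
\end{equation}
Put
\[
L=\E\,\ell_{ab|cd}(G),\qquad L'=\E\,\ell_{ad|bc}(G).
\]
Both are at most $\E D_G(a,c)$, which is finite by \eqref{eq:pair}.

\begin{prop}
\label{prop:gap}
If $ab|cd$ is a valid split for $S$, then $L>L'$.
\end{prop}

\begin{proof}
Set $h(v)=\E T_v$ at internal vertices of $S$ and $h(v)=0$ at leaves. Give the branch $e$ from a parent $u$ to its child $v$ the new length
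\[
\tau'_e=\tau_e+h(u)-h(v).
\]
This is clearly positive if $v$ is a leaf. If $v$ is internal, two lineages starting at $v$ either merge within $e$, which has positive probability, or reach $u$ and start afresh. We can therefore couple the waiting times so that $T_v\le\tau_e+T_u$, with strict inequality on an event of positive probability. So again $\tau'_e>0$.

If leaves $x$ and $y$ have most recent common ancestor $w$, the new lengths along the path between them add up to $D_S(x,y)+2h(w)$. By \eqref{eq:pair}, this is $\E D_G(x,y)$. Applying \eqref{eq:four} to $G$ and to $(S,\tau')$ now gives $L-L'=\ell_{ab|cd}(S,\tau')>0$.
\end{proof}

\begin{thm}
\label{thm:invalid}
Let $ac|bd$ be an invalid split for $S$. For every choice of $\tau$, $N$ and $Q$,
\[
\rank\Flat_{ac|bd}(P_\mu)=\kappa^2
\]
for all sufficiently small $\mu>0$, and for all $\mu>0$ outside a discrete set. Consequently, $\Flat_{ac|bd}(P)$ has rank $\kappa^2$ for generic parameters. In particular, its generic rank is $16$ when $\kappa=4$.
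\end{thm}

\begin{proof}
Interchanging the names $b$ and $d$ if necessary, we may assume that $ab|cd$ is valid. Let $F(\mu)=\Flat_{ac|bd}(P_\mu)$. Its rows record the states $(i,j)$ at $(a,c)$, and its columns record the states $(k,l)$ at $(b,d)$. We divide each row with $i\ne j$ by $\mu$ and find the limit as $\mu\downarrow0$.

Fix $G$, restrict it to the four leaves, and run the substitution process starting from $a$. Substitutions occur at rate at most $\mu q$, where $q=\max_i|Q_{ii}|$, so the probability of two or more is $O(\mu^2)$. The probability that there is exactly one, that it changes $i$ to $j$, and that it lies on a given edge of length $\ell$ is
\[
\mu\,\pi_iQ_{ij}\,\ell+O(\mu^2).
\]
Thus, given $G$, the rescaled entries in a row with $i\ne j$ converge. They are bounded by $\Pr(X_a\ne X_c\mid G)/\mu\le qD_G(a,c)$, which has finite mean. By dominated convergence, we may average their limits over $G$.

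Suppose that $i\ne j$ and $k\ne l$. A single substitution can produce this pattern only on an edge that separates $a$ from $c$ and also $b$ from $d$. Such an edge induces either the split $ab|cd$, in which case $(k,l)=(i,j)$, or the split $ad|bc$, in which case $(k,l)=(j,i)$. The rescaled entry therefore tends to $\pi_iQ_{ij}L$ in column $(i,j)$, to $\pi_iQ_{ij}L'$ in column $(j,i)$, and to $0$ in every other column with $k\ne l$.

A row $(i,i)$ is not rescaled. Since the probability of any substitution tends to zero, this row tends to $\pi_i$ in column $(i,i)$ and to $0$ elsewhere.

List the pairs $(i,i)$ first, and place each $(i,j)$ next to $(j,i)$. Using $\pi_iQ_{ij}=\pi_jQ_{ji}$, the limit is
\[
\begin{pmatrix}\diag(\pi)&0\\ *&B\end{pmatrix},
\qquad
B=\bigoplus_{i<j}\ \pi_iQ_{ij}\begin{pmatrix}L&L'\\ L'&L\end{pmatrix}.
\]
As $L>L'\ge0$ by Proposition \ref{prop:gap}, we obtain
\begin{equation}
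\label{eq:det}
\lim_{\mu\downarrow0}\ \frac{\det F(\mu)}{\mu^{\kappa(\kappa-1)}}
=\bigl(L^2-(L')^2\bigr)^{\binom{\kappa}{2}}\,\prod_i\pi_i\,\prod_{i<j}(\pi_iQ_{ij})^2>0 .
\end{equation}
So $\det F(\mu)\ne0$ for small $\mu>0$. By Proposition \ref{prop:analytic}, $\det F$ is holomorphic on the right half-plane, and its zeros there are therefore isolated.

For each $(\tau,N,\pi)$, we have shown that the set of $r$ giving a singular flattening meets every ray $\{\mu r_0:\mu>0\}$ in a countable set. By Fubini's theorem, with polar coordinates for $r$, the parameters giving a singular flattening have measure zero.
\end{proof}

Some authors normalize $Q$. In that case one uses rays in $(\tau,N)$ in the last step, since multiplying both $\tau$ and $N$ by $\mu$ stretches $G$ by the factor $\mu$ and so also gives $P_\mu$.

\begin{cor}
\label{cor:ident}
For every $n$, the unrooted species tree of the clockless coalescent, the $p$-coalescent and the clockless $p$-coalescent is generically identifiable under every standard model with $\kappa\ge2$ states. This includes JC69, K2P, K3P, F81, HKY85, TN93 and GTR.
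\end{cor}

\begin{proof}
There is only one unrooted topology if $n\le3$, so let $n\ge4$. For generic parameters on $S$, all of the finitely many invalid flattenings have rank $\kappa^2$ by Theorem \ref{thm:invalid}. An unrooted binary tree is determined by the quartets it induces \cite{SS}. So if $S'$ has a different unrooted topology, some quartet split is valid for $S'$ and invalid for $S$. By Theorem \ref{thm:valid}, every distribution arising on $S'$ has rank at most $\binom{\kappa+1}{2}<\kappa^2$ along that split.
\end{proof}

\subsection{Identifiability with rates that vary across sites}

Suppose now that each site evolves with rate matrix $\rho Q$, where $\rho\ge0$ is random, independent of $G$, and satisfies $0<\E\rho<\infty$. In the $m$-discrete I+$\Gamma$ model, $\rho$ is zero with probability $\delta<1$ and otherwise takes one of $m$ equally likely values derived from a gamma distribution. The $\kappa$-state F81 model is the standard model in which all the $r_{ij}$ are equal, and the Jukes--Cantor (JC) model is its special case with $\pi$ uniform. The next two results contain \cite[Theorem 3.7 and Corollary 3.8]{LK}.

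\begin{thm}
\label{thm:rates}
Fix any distribution of $\rho$ as above.
\begin{enumerate}
\item Under the JC or F81 model, the flattening along a valid split has rank at most $\kappa^2-\binom{\kappa-1}{2}$ for all parameters.
\item Under any standard model, the flattening along an invalid split has rank $\kappa^2$ for generic parameters.
\end{enumerate}
\end{thm}

\begin{proof}
For (1), we put the linear relations found in \cite{LK} in matrix form. Identify column vectors of length $\kappa^2$ with $\kappa\times\kappa$ matrices. The skew-symmetric matrices $A$ with $\pi A=0$ form a space $W$ of dimension $\binom{\kappa-1}{2}$. Condition on $\rho$ and consider \eqref{eq:factor}. The transition matrices have the form $M_x=\alpha_xI+(1-\alpha_x)\mathbf 1\pi$, where $\mathbf 1$ is the column of ones. Hence $M_c\otimes M_d$ sends $A\in W$ to $M_cAM_d^T=\alpha_c\alpha_dA$. The matrix $R$ annihilates every skew-symmetric matrix, because its columns $(k,l)$ and $(l,k)$ agree. So $W$ lies in the kernel of the flattening for every value of $\rho$, and therefore in the kernel of the average.

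For (2), running $\rho Q$ on $G$ is the same as running $Q$ on the random tree obtained by multiplying the edge lengths of $G$ by $\rho$. The only properties of the gene tree distribution used to prove Theorem \ref{thm:invalid} were $\E D_G(a,c)<\infty$ and $L>L'$. All three expectations are now multiplied by $\E\rho$, so the same proof applies.
\end{proof}

For $\kappa\ge3$, the bound in (1) is less than $\kappa^2$, and it does not depend on the distribution of $\rho$. Since (2) holds for each such distribution, Fubini's theorem lets us count $\delta$ and the gamma parameters among the unknown parameters. The proof of Corollary \ref{cor:ident} then gives the following.

\begin{cor}
For every $n$, every $\kappa\ge3$ and every $m\ge1$, the unrooted species tree of the clockless coalescent, the $p$-coalescent and the clockless $p$-coalescent is generically identifiable under the $m$-discrete $\kappa$-state JC+I+$\Gamma$ and F81+I+$\Gamma$ models. The same holds with continuous gamma distributed rates.
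\end{cor}

\section{Conclusions}
\label{sec:concl}

The rank theorems give the statistical consistency of SVDQuartets by the usual argument \cite{WK,ALR23}. For each set of four taxa, the method selects the split whose empirical flattening is closest to the set of matrices of rank at most $10$. With independent sites, the empirical distribution converges almost surely to $P$, and the distance to this closed set is continuous. In the setting of Corollary \ref{cor:ident} with $\kappa=4$, the limiting distance is zero for the valid split and, generically, positive for the other two. Almost surely, then, every quartet is eventually inferred correctly.

Theorem \ref{thm:invalid} also locates the possible exceptions. No choice of branch lengths, population sizes and relative substitution rates is exceptional in itself. For each such choice, SVDQuartets is consistent at all sufficiently small mutation rates, and it can fail only at isolated larger ones. We have not determined whether the determinant in \eqref{eq:det} ever vanishes at a positive rate.

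Finally, if one wants only the tree and not the ranks, the change of branch lengths in Proposition \ref{prop:gap} gives a quick proof of the log-det theorem of \cite{ALR19} for the models of Corollary \ref{cor:ident}. For $\lambda>0$, replace $h$ at internal vertices by $h_\lambda(v)=-(2\lambda)^{-1}\log\E e^{-2\lambda T_v}$. The same coupling shows that the lengths $\tau_e+h_\lambda(u)-h_\lambda(v)$ are positive. The matrix of conditional probabilities of $X_y$ given $X_x$ is $\E e^{QD_G(x,y)}$, and by \eqref{eq:pair},
\[
-\log\det\E e^{QD_G(x,y)}=\sum_{s:\,\lambda_s>0}\lambda_s\bigl(D_S(x,y)+2h_{\lambda_s}(w)\bigr).
\]
The left side is computed from $P$. The right side is a path metric on $S$ with positive branch lengths, and such a metric determines the unrooted topology \cite{SS}. Thus the rank method and the distance method rest on the same inequality, $T_v\le\tau_e+T_u$.

\end{document}
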